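# The Distortion-Rate Function of Adaptive Group Testing: A Factor-Two Bound and Exact Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When tests are too scarce to classify everyone correctly, a testing strategy should minimize the expected cost of its errors. Koliander and Pichler bounded this cost from below by Shannon's distortion-rate function and asked for the true trade-off between tests and cost. We give a lower bound that is strictly larger than theirs at every nontrivial rate, for all prevalences and costs. For prevalences up to $1/2$, our bound is asymptotically achieved with twice as many tests, whereas no constant factor suffices for Shannon's bound. A second method gives exact answers. If all prevalences are at least $(3-\sqrt5)/2$, we determine the whole trade-off for arbitrary costs, and disjoint pools of size at most two are optimal. For smaller prevalences, we give a condition under which one-stage testing is optimal among all adaptive strategies. In the main example of Koliander and Pichler, this raises the lower bound from $0.609$ to the exact optimum, $0.816$.

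**Keywords:** group testing, public health surveillance, rate-distortion theory, adaptive strategies

## 1. Introduction

A group test reports whether a pool of individuals contains an infected member. In *probabilistic* group testing, which goes back to Dorfman [2], individuals are infected independently with known probabilities. We consider perfectly accurate tests and *adaptive* strategies, which may use earlier results to choose the next pool.

With a small budget, some individuals must be misclassified. Koliander and Pichler [1] attach costs to false positives and false negatives and view a strategy as a lossy source code. Their main theorem bounds the expected cost of every strategy by the information distortion-rate function. That bound also holds for encoders that may ask arbitrary binary questions. Our aim is to quantify the restriction to group tests.

### Previous work

The bound of [1, Theorems 3.1 and 3.6] is, to our knowledge, the best general converse for this model. Its authors note that it is not always achievable, and they pose the characterization of the group testing distortion-rate function as an open problem.

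For error-free classification, Ungar [3] proved that individual testing is optimal exactly when $p\ge(3-\sqrt5)/2$. Yao and Hwang [4] studied the same question for unequal probabilities. Work on approximate recovery has mostly concerned vanishing prevalence; see [5, 6]. Designs with disjoint pools and no retesting were considered by Gollier and Gossner [7] and Jonnerby et al. [8]. Lipnowski and Ravid [9] optimized within this class.

Closest to our work are Finster et al. [10] and Lock et al. [11], who maximize the utility of the individuals cleared by a negative test. This is the special case of our model in which an untested individual is best declared infected. Lock et al. show that the posterior infection probability of an uncleared individual never falls below the prior [11, Lemma 3.1]. They also prove that disjoint pools are optimal in their model if all prevalences are at least $1/2$, or if the best single pool can be repeated on new individuals until the budget is spent [11, Theorem 3.3].

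### Contributions

We first combine the posterior inequality of [11] with the entropy argument of [1]. This gives an explicit bound that strictly improves the main theorem of [1] and is tight within a factor of two in the number of tests.

Our main technical contribution is a second converse, which shows that reusing members of positive pools wastes tests in a quantifiable way. It handles both kinds of error, and it applies to budgets at which the best single pool can no longer be repeated. We use it to determine the entire distortion-rate function above Ungar's cutoff, and part of it below the cutoff.

Section 2 sets up the problem and Section 3 states the results. Section 4 solves the main example of [1]. Section 5 derives the results from three underlying statements, and Section 6 discusses what remains undetermined. The longer proofs are in the appendices.

## 2. Problem formulation

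Individual $n\in\{1,\dots,N\}$ is infected with probability $p_n\in(0,1)$, independently of the others, and $q_n=1-p_n$. Let $S$ be the set of infected individuals. A false positive for $n$ costs $b_n>0$ and a false negative costs $c_n>0$. Without testing, the least expected cost for $n$ is
$$d_n=\min\{p_nc_n,\;q_nb_n\}.$$
A bar denotes a population average, as in $\bar d=\frac1N\sum_nd_n$. We write $b(T)=\sum_{n\in T}b_n$ and $q(T)=\prod_{n\in T}q_n$. The binary entropy function is $H_2$, the symbol $\log$ refers to base 2, and $\bar H=\frac1N\sum_nH_2(p_n)$.

A *strategy* tests pools one after another. A pool $T$ is positive if $T\cap S\ne\emptyset$, and members of a negative pool are *cleared*. After $K$ tests the strategy declares a set $\hat S$ infected. We allow randomization, and $K$ may be any bounded stopping time. The *rate* is $\mathbb E[K]/N$, and the *cost* is
$$D=\frac1N\sum_n\big(b_n\Pr[n\in\hat S\setminus S]+c_n\Pr[n\in S\setminus\hat S]\big).$$
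All our lower bounds hold for this class and every finite $N$.

The *$m$-fold replica* of the population has $m$ independent copies of each individual. The *group testing distortion-rate function* $D^*(R)$ is the limit, as $m\to\infty$, of the least cost of a deterministic strategy with $\lfloor mNR\rfloor$ tests on this replica. The limit exists because total costs are subadditive in $m$.

For $R>0$, the wider class of strategies gives the same limit. To see this, run a strategy on many independent blocks, leave an arbitrarily small fraction of the blocks untested, and abort if the budget runs out. By the law of large numbers, aborting has vanishing probability. Finally, fix the best random seed.

The information distortion-rate function $D_{\mathrm I}(R)$ is the least cost of any random assignment $\hat S$ with $I(S;\hat S)\le NR$. It is convex, equals $\bar d$ at $R=0$, and vanishes exactly for $R\ge\bar H$. The bound in [1, Theorem 3.6] is this function in parametric form [1, Theorem 5.5].

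A *one-stage design* tests disjoint pools once each. A member of a pool $T$ is either declared healthy regardless of the result, or declared infected exactly when $T$ is positive. With the better choice for each member, the pool has total expected cost
$$\Delta(T)=\sum_{n\in T}\min\{p_nc_n,\;b_n(q_n-q(T))\}.$$
As in [1], 1SG($u$) uses pools of size $u$ and declares all members of positive pools infected. In a homogeneous population it has rate $1/u$ and cost $b(q-q^u)$.

## 3. Results

Our first bound applies to all parameters. For a price $\beta>0$ per test, put
$$
\ell_n(\beta)=\begin{cases}\min\Big\{p_nc_n,\ \beta\big[H_2(p_n)+p_n\log(1-2^{-b_n/\beta})\big]\Big\}&\text{if }2^{-b_n/\beta}\le q_n,\\[2pt] d_n&\text{otherwise,}\end{cases}
$$
and define
$$D_{\mathrm M}(R)=\sup_{\beta>0}\big\{\bar\ell(\beta)-\beta R\big\}.$$

**Theorem 3.1.** *For every population, the following hold.*

*(a) Every strategy of rate at most $R$ has cost at least $D_{\mathrm M}(R)$.*

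*(b) $D_{\mathrm M}(R)>D_{\mathrm I}(R)$ for all $0<R<\bar H$.*

*(c) If all $p_n\le1/2$, then $D^*(2R)\le D_{\mathrm M}(R)\le D^*(R)$ for all $R\ge0$.*

The exact results use prices for individuals as well as for tests. From now on a pool may be taken from any replica, so it is a multiset of individuals, and copies share their price. We call $(\beta,L_1,\dots,L_N)$ *admissible* if $\beta\ge0$ and
$$L_n\le d_n\ \text{ for all }n,\qquad \sum_{n\in T}L_n\le\beta+\Delta(T)\ \text{ for all pools }T.\tag{1}$$
Summing (1) shows that one-stage designs of rate $R$ cost at least $\bar L-\beta R$. The next two theorems extend this conclusion to all adaptive strategies.

**Theorem 3.2.** *Suppose that all $p_n\ge(3-\sqrt5)/2$, with arbitrary costs. For every $R\ge0$,*
$$D^*(R)=\max\{\bar L-\beta R\},\tag{2}$$
*where the maximum is over all $\beta\ge0$ and $L_1,\dots,L_N$ that satisfy (1) for pools of size at most two. One-stage designs with pools of size at most two attain this value as $m\to\infty$. No strategy of rate at most $R$ on the finite population has smaller cost.*

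**Corollary 3.3.** *For a homogeneous population with $p\ge(3-\sqrt5)/2$ and $0\le R\le1$,*
$$
D^*(R)=\begin{cases}d(1-R)&\text{if }d\le2bpq,\\ \max\{d-2(d-bpq)R,\ 2bpq(1-R)\}&\text{otherwise.}\end{cases}
$$

The cutoff is sharp for every choice of costs. For a homogeneous population below it, Ungar's procedure [3] has cost zero at a rate less than one. Every one-stage design of rate $R<1$ costs at least $(1-R)\min\{d,bpq\}>0$.

**Theorem 3.4.** *Suppose that all $p_n\le1/2$. If $(\beta,L_1,\dots,L_N)$ is admissible and $L_n\ge\frac{24}{25}q_nb_n$ for all $n$, then every strategy of rate at most $R$ has cost at least $\bar L-\beta R$.*

**Corollary 3.5.** *Suppose that all $p_n\le1/2$.*

*(a) Assume $p_nc_n\ge\frac{24}{25}q_nb_n$ for all $n$, and let $G=\max_T\big(\sum_{n\in T}d_n-\Delta(T)\big)$. Every strategy of rate at most $R$ costs at least $\bar d-GR$. Equality is attained whenever the population contains $NR$ disjoint maximizing pools.*

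*(b) Let the population be homogeneous with $pc\ge qb$, and let $u$ be a positive integer with $0\le q^{u-1}(1-(u+1)p)\le\frac1{25}$. On $[0,1/u]$, the graph of $D^*$ is the polygon through $(0,qb)$ and the points $(1/k,\,b(q-q^k))$ for $k=\lfloor1/p\rfloor,\dots,u$.*

For example, if $p=0.01$ and $c\ge99b$, then 1SG($k$) is optimal at its own rate for every $k$ from 90 to 100. The first segment of the polygon in (b) also follows from [11].

**Example 3.6.** Let $p=1/2$ and $b=c=1$. Corollary 3.3 gives $D^*(R)=(1-R)/2$. Formula (4) below gives $D_{\mathrm M}(R)\le\frac12-R+o(R)$ as $R\to0$, so the factor two in Theorem 3.1(c) cannot be reduced. In contrast, $R=1-H_2(D_{\mathrm I}(R))$, so $D_{\mathrm I}(R)=\frac12-\Theta(\sqrt R)$. Hence there is no constant $\kappa$ such that $D^*(\kappa R)\le D_{\mathrm I}(R)$ for all $R$.

## 4. Historic example case

Section 4 of [1] models Austria in November 2020 by four subpopulations, with a budget of $103\,621$ tests.

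| Subpopulation | Size | $p$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|---|
| 1 | 1 413 | 0.196 | 6 | 33 | 4.824 |
| 2 | 120 154 | 0.029 | 6 | 33 | 0.957 |
| 3 | 102 208 | 0.196 | 1 | 33 | 0.804 |
| 4 | 8 693 070 | 0.029 | 1 | 33 | 0.957 |

The best strategy found there spends all tests on 1SG(33) in subpopulation 4. Its cost is $0.816$, while the lower bound of [1] is $0.609$. We show that this strategy is optimal.

Lower $b$ from 6 to 1 in subpopulation 2. This increases the cost of no strategy and leaves $\bar d$ unchanged. Since $0.957\ge\frac{24}{25}\cdot0.971$, Corollary 3.5(a) applies, and it remains to compute $G$.

A pool of $u$ low-prevalence individuals gains $g(u)=u(0.971^u-0.014)^+$. This function is concave on $[0,67]$ and below 10 beyond that interval. Moreover,
$$g(32)=12.0305\ldots,\qquad g(33)=12.0333\ldots,\qquad g(34)=12.0246\ldots$$
Now consider a pool with $j\ge1$ high-prevalence and $u$ low-prevalence members, and put $s=6j+u$. Its gain is at most
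$$s\cdot0.804^j\,0.971^u=s\,0.971^s\Big(\frac{0.804}{0.971^6}\Big)^j\le12.51\cdot0.96<12.01.$$
Thus $G=g(33)$. Subpopulation 4 contains enough disjoint pools of size 33, so the minimal cost over all adaptive strategies is exactly
$$\bar d-g(33)\cdot\frac{103\,621}{8\,916\,845}=0.8160\ldots$$

The same bound shows that halving the cost $\bar d$ requires more than $354\,000$ tests. The lower bound in [1] is $201\,256$, and the strategy given there uses $373\,636$. That strategy is therefore within 6% of the optimal number of tests.

## 5. Information theoretic details

For $\theta\in[p_n,1]$ define
$$r_n(\theta)=H_2(p_n)-\theta H_2(p_n/\theta),\qquad\text{so that}\qquad r_n'(\theta)=\log(1-p_n/\theta).$$
This is the mutual information of a channel that flags a fraction $\theta$ of the individuals and misses no infection. Its small-$p$ form $p\log(1/\theta)$ is familiar from approximate membership testing [12]. Let
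$$\Gamma_n=\{(0,d_n)\}\cup\{(r_n(\theta),\,b_n(\theta-p_n)):p_n\le\theta\le1\}.$$
The convex function $b_n(\theta-p_n)+\beta r_n(\theta)$ is minimized at $\theta=\min\{1,\,p_n/(1-2^{-b_n/\beta})\}$. Substitution gives
$$\ell_n(\beta)=\min_{(R',D')\in\Gamma_n}(D'+\beta R').\tag{3}$$
By convex duality,
$$D_{\mathrm M}(R)=\min\Big\{\tfrac1N\textstyle\sum_nD_n:\ (R_n,D_n)\in\operatorname{conv}\Gamma_n,\ \tfrac1N\sum_nR_n\le R\Big\}.\tag{4}$$

**Lemma 5.1.** *For every $\beta>0$, every strategy satisfies $ND+\beta\,\mathbb E[K]\ge\sum_n\ell_n(\beta)$.*

*Proof.* By conditioning on the random seed, we may assume that the strategy is deterministic. Let $\tau$ be its sequence of results, and let $\pi_n=\Pr[n\in S\mid\tau]$.

If $n$ is cleared, then $\pi_n=0$. Otherwise, adding $n$ to an infected set consistent with $\tau$ keeps the set consistent, so $\pi_n/(1-\pi_n)\ge p_n/q_n$. Hence $\pi_n\in\{0\}\cup[p_n,1]$, as observed in [11].

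The possible values of $\tau$ form a prefix-free code. Using independence of the individuals,
$$\mathbb E[K]\ge H(\tau)\ge I(S;\tau)\ge\sum_n\big(H_2(p_n)-\mathbb E[H_2(\pi_n)]\big).$$
Put $F_n(\pi)=\min\{c_n\pi,\,b_n(1-\pi)\}-\beta H_2(\pi)$. Then
$$ND+\beta\,\mathbb E[K]\ge\sum_n\big(\beta H_2(p_n)+\mathbb E[F_n(\pi_n)]\big).$$
Since $F_n(0)=0$ and $\mathbb E[\pi_n]=p_n$, we have $\mathbb E[F_n(\pi_n)]\ge p_n\min_{p_n\le\pi\le1}F_n(\pi)/\pi$. With $\theta=p_n/\pi$, the $n$-th summand is therefore at least
$$\min_{p_n\le\theta\le1}\big[\min\{p_nc_n,\,b_n(\theta-p_n)\}+\beta r_n(\theta)\big].$$
This equals $\ell_n(\beta)$ by (3), because $r_n\ge0$ and $r_n(1)=0$. ∎

The following counterpart is proved in Appendix A.1.

**Lemma 5.2.** *Consider a homogeneous population with $p\le1/2$, and fix $\theta\in[p,1]$. As $N\to\infty$, there are strategies with rate at most $2r(\theta)+o(1)$ and cost at most $b(\theta-p)+o(1)$.*

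*Proof of Theorem 3.1.* Lemma 5.1 gives (a). Since $D_{\mathrm M}$ is unchanged by replication, it also gives $D_{\mathrm M}\le D^*$. For the other inequality in (c), take a minimizer in (4). Split the copies of each individual $n$ according to the convex combination that represents $(R_n,D_n)$. Apply Lemma 5.2 to each part, except that the part for $(0,d_n)$ stays untested. Part (b) is proved in Appendix A.2. ∎

We turn to the second converse. Given prices $L_n\le d_n$, write
$$\gamma_n=\frac{L_n}{p_n},\qquad B_n=\frac{q_nb_n}{p_n},\qquad o(Z)=\prod_{n\in Z}\frac{p_n}{q_n},\qquad A(T)=\sum_{n\in T}L_n\,q(T\setminus n).$$
Note that $\gamma_n\le\min\{B_n,c_n\}$.

A *weight system* for a pool $T$ consists of numbers $w_T(x,Y)$ for $x\in Y\subseteq T$ with $|Y|\ge2$. Put $h_T(Y)=\sum_{x\in Y}w_T(x,Y)$, and $h_T(Y)=0$ if $|Y|\le1$. We impose four conditions, for all $x$ and $Y$. Both sums run over the nonempty sets $Z\subseteq T\setminus x$.

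$$0\le w_T(x,Y)\le B_x-\gamma_x,\tag{W1}$$
$$A(T)\le\beta+\mathbb E[h_T(S\cap T)],\tag{W2}$$
$$\sum_Zo(Z)\,h_T(Z\cup x)\le\beta,\tag{W3}$$
$$\sum_Zo(Z)\,\big(w_T(x,Z\cup x)+\gamma_x-c_x\big)^+\le c_x.\tag{W4}$$

**Theorem 5.3.** *Let $\beta\ge0$ and $L_n\le d_n$ for all $n$. If every subset $T$ of the population has a weight system satisfying (W1)–(W4), then every strategy satisfies*
$$ND+\beta\,\mathbb E[K]\ge\sum_nL_n.$$

The proof is in Appendix B. Informally, $A(T)$ is the value of the chance that $T$ contains exactly one infected member. By (W2), this value is paid for by the price of the test and by a debt placed on the infected members when there are several. Condition (W3) settles the debt if one of them is reused, and (W1) and (W4) settle it otherwise. Counting pools with exactly one active member is also the viewpoint of capacity bounds for random access [13].

*Proof of Theorems 3.2 and 3.4.* Appendices C.1 and C.2 construct the weight systems in any replica. Theorem 5.3 then gives both lower bounds.

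For achievability in Theorem 3.2, consider the linear program
$$\text{minimize }\frac1N\Big(\sum_Ty_T\Delta(T)+\sum_nz_nd_n\Big)\quad\text{subject to}\quad z_n+\sum_Ty_T\,\mu_T(n)=1,\quad\sum_Ty_T\le NR,\quad y,z\ge0.$$
Here $T$ ranges over the pools of size one or two, and $\mu_T(n)$ is the multiplicity of $n$ in $T$. Its dual is (2). Using $\lfloor my_T\rfloor$ pools of each kind in the $m$-fold replica attains its value as $m\to\infty$. ∎

*Proof of Corollary 3.3.* By Theorem 3.2, $D^*$ is the lower convex envelope of $(0,d)$, $(\frac12,\min\{pc,bpq\})$ and $(1,0)$. Since $pc\ge d$, the middle point lies below the chord exactly when $2bpq<d$. ∎

*Proof of Corollary 3.5.* For (a), the gain of $T$ is at most $b(T)q(T)$, which tends to zero as $|T|$ grows. Thus $G$ is attained. Apply Theorem 3.4 with $L_n=d_n$ and $\beta=G$.

For (b), let $f(k)=kq^k$. If $0\le V\le q/25$, the prices $L=b(q-V)$ and $\beta=b\max_k(f(k)-Vk)$ satisfy the hypotheses of Theorem 3.4. The line $L-\beta R$ passes through the point of 1SG($k$) for every maximizing $k$.

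The increments $V_k=f(k+1)-f(k)=q^k(1-(k+1)p)$ decrease while they are nonnegative, and they are negative afterwards. For $u\le k<\lfloor1/p\rfloor$ we have $0\le V_k\le q/25$, and the choice $V=V_k$ makes both $k$ and $k+1$ maximizers. The choice $V=0$ gives the segment from $(0,qb)$ to the point of 1SG($\lfloor1/p\rfloor$). Every segment is achieved by splitting the population between its two endpoints. ∎

## 6. Discussion

Shannon's bound is strictly loose for group testing at every nontrivial rate. For prevalences up to $1/2$, Theorem 3.1 replaces it by a formula that is correct within a factor of two in the number of tests. Theorems 3.2 and 3.4 identify regimes in which neither adaptivity nor overlapping pools improve on the simplest designs.

The results have the following limits.

- Below Ungar's cutoff, we determine $D^*$ only where Theorem 3.4 is tight. In particular, this excludes homogeneous populations with $pc$ much smaller than $qb$, as well as rates close to error-free classification.
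- The constant $24/25$ is not optimized. Conditions (W1)–(W4) can be written as a linear program, so they can be checked for other prices in a given instance.
- Independent infections and perfect tests are used in both converses.

## Appendix A. Proofs for Theorem 3.1

### A.1. Proof of Lemma 5.2

The strategy tests random pools of uncleared individuals and finally declares all uncleared individuals infected. This decision rule is known as COMP [5].

Let $\theta_1=\max\{\theta,2p\}$, and let $M$ be the current number of uncleared individuals. The first phase continues while $M>\theta_1N$ and fewer than $N^2$ tests have been used. At each step, put $\pi=pN/M\in[p,\frac12)$ and let $u$ be the least integer with $s:=(1-\pi)^u\le\frac12$. Test a uniformly random set of $u$ uncleared individuals. Here $s\in[\frac14,\frac12]$, and $u$ is bounded in terms of $p$.

Fix $S$ with $\big||S|-pN\big|\le N^{2/3}$. All of $S$ stays uncleared, so each test is negative with conditional probability $s+o(1)$, uniformly over the steps. A negative result increases $\Phi=Nr(M/N)$ by
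$$-u\log(1-\pi)+o(1)=\log(1/s)+o(1).$$
Since $s\log(1/s)\ge\frac12$ on $[\frac14,\frac12]$, each test increases $\Phi$ by at least $\frac12-o(1)$ in conditional expectation. The potential starts at zero and never exceeds $Nr(\theta_1)+O(1)$. Hence the expected number of tests is at most $2Nr(\theta_1)+o(N)$, and the cap $N^2$ is reached with probability $O(1/N)$.

The remaining sets $S$ have total probability at most $2e^{-2N^{1/3}}$ by Hoeffding's inequality, so their contribution is negligible. Thus, with probability $1-o(1)$, the phase ends with $(\theta_1-p)N+o(N)$ healthy individuals uncleared. This proves the lemma for $\theta\ge2p$.

If $\theta<2p$, test each remaining individual alone with probability $(2p-\theta)/p$. In expectation, this uses $2(2p-\theta)N+o(N)$ tests and leaves $(\theta-p)N+o(N)$ healthy individuals uncleared. Since $-r'\ge1$ on $(p,2p]$, we have $2p-\theta\le r(\theta)-r(2p)$. The total rate is therefore at most $2r(\theta)+o(1)$. ∎

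### A.2. Proof of Theorem 3.1(b)

Consider finitely supported laws $\nu_n$ on $[0,1]$ with means $p_n$. Each is the law of the posterior under some channel applied to individual $n$. Together, these channels have information and least cost
$$R(\nu)=\frac1N\sum_n\Big(H_2(p_n)-\int H_2\,d\nu_n\Big),\qquad D(\nu)=\frac1N\sum_n\int\min\{c_n\pi,b_n(1-\pi)\}\,d\nu_n.$$
In particular, $D(\nu)\ge D_{\mathrm I}(R(\nu))$.

Associate the point $(0,d_n)\in\Gamma_n$ with $\delta_{p_n}$, and the point with parameter $\theta$ with $(1-\theta)\delta_0+\theta\delta_{p_n/\theta}$. By (4), there are then laws $\nu_n$ supported on $\{0\}\cup[p_n,1]$ with $R(\nu)\le R$ and $D(\nu)\le D_{\mathrm M}(R)$.

Suppose that $0<R<\bar H$ and $D_{\mathrm M}(R)\le D_{\mathrm I}(R)$. The convex function $D_{\mathrm I}$ has a supporting line at $R$ of slope $-\beta$, with $0<\beta<\infty$. Every family $\nu'$ therefore satisfies
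$$D(\nu')+\beta R(\nu')\ge D_{\mathrm I}(R)+\beta R\ge D(\nu)+\beta R(\nu).$$
So each $\nu_n$ minimizes $\int F_n\,d\nu_n$ among finitely supported laws of mean $p_n$, with $F_n$ as in Lemma 5.1.

Such a minimizer has no atom at zero. If it had one, take mass $\varepsilon$ from a positive atom and merge it with the atom at zero at their barycenter. This preserves the mean. The integral changes by $O(\varepsilon)-\Theta(\varepsilon\log(1/\varepsilon))$, which is negative for small $\varepsilon$.

Thus $\nu_n$ is supported on $[p_n,1]$ and has mean $p_n$, so $\nu_n=\delta_{p_n}$. This gives $D(\nu)=\bar d>D_{\mathrm I}(R)$, a contradiction. ∎

## Appendix B. Proof of Theorem 5.3

We may assume that the strategy is deterministic. Remove previously cleared individuals from every pool, which changes no result. Let $T_t$ be the $t$-th pool after this removal, and let $S_t=S\cap T_t$. We write $P(S)$ for the prior probability of a particular infected set.

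We use three notions, all of which depend on $S$.

- Test $t$ *isolates* $x$ if $S_t=\{x\}$. An individual is *isolated* if some test isolates it.
- Test $t$ is *fresh* if there is no $s<t$ with $\emptyset\ne S_s\subseteq T_t$.
- Test $s$ is *intact at time* $t\ge s$ if it is fresh, $|S_s|\ge2$, and no fresh test $j$ with $s<j\le t$ has $S_j\cap S_s\ne\emptyset$.

Among the tests that isolate a given individual, exactly the first one is fresh.

**Lemma B.1.** *Let $s$ be intact at time $t$ under $S$, and let $x\in S_s$. Put $Z=S_s\setminus x$ and $S'=S\setminus Z$.*

*(i) The first $t$ pools and results are the same under $S$ and $S'$.*

*(ii) Under $S'$, the first test that isolates $x$ is $s$.*

*(iii) If an individual $y$ is first isolated under $S'$ by a test $j$ with $s<j\le t$, then $S_j=\{y\}$.*

*Proof.* (i) By induction on the tests, it suffices to show that no $j\le t$ has $\emptyset\ne S_j\subseteq Z$. Take the first such $j$. It is fresh by minimality, and $j\ne s$. The case $j<s$ contradicts the freshness of $s$, and the case $j>s$ contradicts its intactness.

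(ii) Clearly $S'_s=\{x\}$. If $S'_j=\{x\}$ for some $j<s$, then $\emptyset\ne S_j\subseteq S_s$, which contradicts the freshness of $s$.

(iii) Suppose that $\emptyset\ne S_i\subseteq S_j$ for some $i<j$. By (i), $S'_i$ is a nonempty subset of $S'_j=\{y\}$, contrary to the choice of $j$. So $j$ is fresh under $S$. Intactness gives $S_j\cap Z=\emptyset$, and hence $S_j=S'_j$. ∎

Let $K_{\mathrm f}$ be the number of fresh tests. A test $s$ is *released at* $t$ if it is intact at time $t-1$, test $t$ is performed and fresh, and $S_t\cap S_s\ne\emptyset$. It *survives* if it is intact at time $K$. Every fresh test with $|S_s|\ge2$ either is released exactly once or survives.

**Step 1: isolated individuals.** Fix a history of $t-1$ results after which the strategy continues. This history occurs and test $t$ is fresh exactly when

- $S$ avoids all earlier negative pools, and
- $S$ meets $T_s\setminus T_t$ for every earlier positive test $s$.

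The pool $T_t$ is disjoint from the earlier negative pools, so this event depends only on $S\setminus T_t$. Conditionally on it, $S_t$ has its prior distribution. In particular, $S_t=\{n\}$ has conditional probability $p_nq(T_t\setminus n)$ for $n\in T_t$.

Apply (W2) and sum over histories and times. This gives
$$\sum_x\gamma_x\Pr[x\text{ isolated}]\le\beta\,\mathbb E[K_{\mathrm f}]+\mathbb E\Big[\sum_{s\text{ fresh}}h_{T_s}(S_s)\Big].\tag{B.1}$$

**Step 2: released tests.** Fix $t$. Consider a pair $(S,s)$ such that $s$ is released at $t$ under $S$. Let $x$ be the least element of $S_s\cap S_t$, and form $Z$ and $S'$ by Lemma B.1 at time $t-1$. Under $S'$, test $t$ is performed with the same pool. It is not fresh, because $S'_s=\{x\}\subseteq T_t$.

We claim that $S'$ determines $x$ and $s$. Under $S'$, consider the members of $T_t$ that are isolated before time $t$. By part (ii), $x$ is one of them and is first isolated at time $s$. If another member $y$ were first isolated at a time $j>s$, part (iii) would give $S_j=\{y\}\subseteq T_t$. This would contradict the freshness of $t$ under $S$. So $x$ is the member whose first isolation is latest, and $s$ is the time of that isolation. This proves the claim.

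The pairs $(S,s)$ that lead to a given $S'$ therefore correspond to distinct nonempty sets $Z\subseteq T_s\setminus x$. For each of them, $P(S)=P(S')\,o(Z)$ and $S_s=Z\cup x$. By (W3),
$$\mathbb E\Big[\sum_{s\text{ released at }t}h_{T_s}(S_s)\Big]\le\beta\Pr[\text{test }t\text{ is performed and not fresh}].$$
Summing over $t$ gives
$$\mathbb E\Big[\sum_{s\text{ released}}h_{T_s}(S_s)\Big]\le\beta\,\mathbb E[K-K_{\mathrm f}].\tag{B.2}$$

**Step 3: surviving tests.** The sets $S_s$ of surviving tests are disjoint, since the later of two overlapping ones would destroy the intactness of the earlier. None of their members is isolated. Indeed, a first isolation before $s$ would contradict freshness, and one after $s$ would contradict intactness.

Put $\omega_x=w_{T_s}(x,S_s)$ if $x\in S_s$ for a surviving test $s$, and $\omega_x=0$ otherwise. Let $U_x$ be the event that $x$ is infected but not isolated. Then $\omega_x=0$ outside $U_x$. We bound the two kinds of error for $x$ separately.

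On $U_x$, deleting $x$ from $S$ changes no result and multiplies $P(S)$ by $q_x/p_x$. Together with (W1), this gives
$$b_x\Pr[x\in\hat S\setminus S]\ \ge\ B_x\Pr[U_x,\ x\in\hat S]\ \ge\ \mathbb E\big[(\gamma_x+\omega_x)\mathbf 1\{U_x,\ x\in\hat S\}\big].\tag{B.3}$$

Next suppose that $x\notin\hat S$ and that $x\in S_s$ for a surviving test $s$. Apply Lemma B.1 at time $K$. Under $S'$ the whole run is the same, so $x$ is isolated and $x\notin\hat S$. By part (ii), $S'$ and $x$ determine $s$. Summing over $Z$ and using (W4), we obtain
$$\mathbb E\big[(\omega_x+\gamma_x-c_x)^+\mathbf 1\{x\notin\hat S\}\big]\le c_x\Pr[x\text{ isolated},\ x\notin\hat S].$$
Here we also used that the integrand vanishes when $\omega_x=0$, because $\gamma_x\le c_x$. Adding $c_x\Pr[U_x,\ x\notin\hat S]$ to both sides yields
$$c_x\Pr[x\in S\setminus\hat S]\ge\mathbb E\big[(\gamma_x+\omega_x)\mathbf 1\{U_x,\ x\notin\hat S\}\big].\tag{B.4}$$

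Summing (B.3) and (B.4) over $x$ gives
$$ND\ge\sum_x\gamma_x\Pr[U_x]+\mathbb E\Big[\sum_{s\text{ survives}}h_{T_s}(S_s)\Big].\tag{B.5}$$
Finally, (B.1), (B.2) and (B.5) together imply
$$ND+\beta\,\mathbb E[K]\ge\sum_x\gamma_x\big(\Pr[U_x]+\Pr[x\text{ isolated}]\big)=\sum_x\gamma_xp_x=\sum_xL_x.\qquad∎$$

## Appendix C. Construction of the weights

### C.1. Weights for Theorem 3.2

Let $\varphi=(\sqrt5-1)/2$. All $q_n\le\varphi$, so $q_x+q_xq_y\le1$ for any two individuals $x$ and $y$.

*At most one member.* Since $\Delta(\{x\})=0$, condition (1) gives $L_x\le\beta$. This is (W2), and no weights are needed.

*Two members.* For $T=\{x,y\}$, put
$$e_{xy}=A(T)-\beta=L_xq_y+L_yq_x-\beta,\qquad k_{xy}=\min\{p_xc_x,\,b_xq_xp_y\}-L_xp_y.$$
We have $k_{xy}\ge0$ because $L_x\le d_x$. Condition (1) for $T$ says exactly that $e_{xy}\le k_{xy}+k_{yx}$. We can therefore choose weights $w_{xy}=w_T(x,T)$ and $w_{yx}=w_T(y,T)$ with
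$$0\le p_xp_yw_{xy}\le k_{xy},\qquad0\le p_xp_yw_{yx}\le k_{yx},\qquad p_xp_y(w_{xy}+w_{yx})=e_{xy}^+.$$
The last equation gives (W2).

The bound by $k_{xy}$ says that $w_{xy}+\gamma_x\le\min\{B_x,\,c_x/p_y\}$. This gives (W1). It also gives (W4), because $(p_y/q_y)(c_x/p_y-c_x)=c_x$.

The left side of (W3) equals $e_{xy}^+/(p_xq_y)$. It is at most $\beta$, since
$$e_{xy}\le\beta(q_x+q_y-1)\le\beta(q_y-q_xq_y)=\beta p_xq_y.$$

*Three members.* Put $w_T(x,\{x,y\})=w_{xy}/2$ for every pair in $T$, and $w_T(x,T)=0$. Condition (W1) is inherited from the pairs. The sums in (W3) and (W4) have at most two nonzero terms. Each is at most half of the corresponding term for a pair; for (W4), this uses $\gamma_x\le c_x$.

For (W2), sum over the three ways of writing $T=\{x,y\}\cup\{z\}$:
$$\mathbb E[h_T(S\cap T)]=\frac12\sum_zq_ze_{xy}^+\ \ge\ \frac12\sum_zq_ze_{xy}=A(T)-\frac\beta2\sum_zq_z\ \ge\ A(T)-\beta.$$
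The last step holds because $3\varphi<2$.

*At least four members.* Here $A(T)\le\beta|T|\varphi^{|T|-1}\le4\varphi^3\beta\le\beta$, so zero weights suffice. ∎

### C.2. Weights for Theorem 3.4

Put $V_n=q_nb_n-L_n\in[0,q_nb_n/25]$ and $W_n=V_n/p_n=B_n-\gamma_n$. Write $V(T)=\sum_{n\in T}V_n$. Since $\Delta(T)\le\sum_{n\in T}b_n(q_n-q(T))$, condition (1) implies
$$b(T)q(T)\le\beta+V(T).\tag{C.1}$$

We first bound $b_n$ and $W_n$ in terms of $\beta$. Let $\lambda_n=-\ln q_n\le\ln2$, and choose an integer $u$ with $z=u\lambda_n\in[0.62,1.24]$. The function $z(e^{-z}-\frac1{25})$ is concave on this interval. At both endpoints it exceeds $0.308>4/13$. Applying (C.1) to $u$ copies of $n$ gives
$$\beta\ge\frac{b_n}{\lambda_n}\,z\Big(e^{-z}-\frac1{25}\Big)\ge\frac{4b_n}{13\lambda_n}.$$
As $\lambda_n\le p_n/q_n$, it follows that
$$b_n\le3.25\,\beta\lambda_n,\qquad W_n\le\frac{b_n}{25\lambda_n}\le0.13\,\beta.\tag{C.2}$$

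Now fix a pool $T$. If $b(T)q(T)\le\beta$, then $A(T)\le\beta$ and zero weights suffice. Otherwise, put
$$\sigma=\frac{b(T)q(T)-\beta}{V(T)},\qquad w_T(x,Y)=\sigma W_x.$$
By (C.1), $0<\sigma\le1$, which gives (W1). Condition (W2) follows from
$$A(T)=b(T)q(T)-\sum_{n\in T}V_nq(T\setminus n)\le\beta+\sigma\sum_{n\in T}V_n\big(1-q(T\setminus n)\big)=\beta+\mathbb E[h_T(S\cap T)].$$

Let $\Lambda=\sum_{n\in T}\lambda_n$, so that $q(T)=e^{-\Lambda}$. By (C.2),
$$0<\sigma V(T)\le\beta\,(3.25\,\Lambda e^{-\Lambda}-1),$$
which forces $\Lambda<2$. The left side of (W3) equals
$$\sigma W_x\Big(\frac1{q(T\setminus x)}-1\Big)+\frac{\sigma V(T\setminus x)}{q(T\setminus x)}.$$
This is at most
$$0.13\,\beta(e^\Lambda-1)+\beta(3.25\,\Lambda-e^\Lambda)=\beta\,(3.25\,\Lambda-0.87e^\Lambda-0.13).$$
The maximum of the last bracket over $\Lambda$ is $3.25\ln(3.25/0.87)-3.38<0.91$, so (W3) holds.

Finally, the left side of (W4) is at most
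$$e^\Lambda W_x\le\frac{e^2}{25}B_x\le\frac{24}{25}B_x\le\gamma_x\le c_x.\qquad∎$$
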